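# Nonconvex Robust Learning Is as Hard as One Parabola: The Sample Complexity of Stationarity over a Divergence Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust learner is graded on the worst reweighting of its data that fits within a divergence budget. When the loss is not convex, the goal is a point where this worst-case risk is nearly stationary. This paper determines how much data that takes. For the Cressie–Read ball of order $k>1$, with $p=k/(k-1)$, the answer is $\varepsilon^{-2\max\{2,p\}}$ samples, up to one logarithmic factor and independently of the dimension. For the $\chi^2$ ball the exponent is $4$, where the earlier published guarantee had exponent $11$. The upper bound covers nonsmooth, weakly convex losses. The lower bound already holds for a strongly convex quadratic in one variable, so neither convexity nor smoothness improves the exponent. The sample-optimal algorithm takes exponential time, and a polynomial-time version uses a further factor $\tilde O(1/\varepsilon)$. The hard example also gives a negative answer to a question of Levy, Carmon, Duchi, and Sidford on the variance of mini-batch robust gradients.

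***Keywords*** distributionally robust optimization · nonconvex learning · sample complexity · Cressie–Read divergence · Moreau envelope · adaptive data analysis

## 1 Introduction

A model can look good on average while failing on part of its population. Distributionally robust optimization (DRO) guards against this by letting an adversary reweight the population before the average is taken. The adversary has a budget, measured by a divergence, and spends it on the examples with the largest loss [1, 2].

That budget is hard to read from data. Suppose the adversary can just afford to ignore half of the population, and about half of the examples are easy. If the easy share falls short of one half by $\beta$, some budget is left over. Small reweightings have quadratic cost, so the leftover buys a tilt of size $\sqrt\beta$ among the hard examples. A sample of size $n$ determines $\beta$ to within $n^{-1/2}$. It therefore determines the tilt, and with it the robust gradient, only to within $n^{-1/4}$.

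For nonconvex losses, the optimal amount of data was not known. Zhang et al. [3] gave a dimension-free method for Cressie–Read balls with complexity $O(\varepsilon^{-3p-5})$, which is $\varepsilon^{-11}$ for $\chi^2$. Another route is to solve $\varepsilon^{-2}$ convex proximal problems, each to accuracy $\varepsilon^2$. With the $\chi^2$ solver of Levy et al. [2], that route costs about $\varepsilon^{-8}$. Even a solver that met the convex lower bound of [1] would leave $\varepsilon^{-6}$, because it measures the budget again at every step.

> **The idea.** The adversary's weights are fixed by two numbers, a baseline and a scale. A descent step needs few samples once these are known, but measuring them is expensive. A learner can guess them at every step and then locate a good point among the guesses by bisection. Only the last rounds of the bisection need fine measurements.

**The result.** Let $n^\star(\varepsilon)$ be the number of samples needed to find an $\varepsilon$-stationary point of the population robust risk, in the worst case over dimensions, distributions, and bounded Lipschitz weakly convex losses. For all small $\varepsilon$,

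$$
c\,\varepsilon^{-2r}\;\le\;n^\star(\varepsilon)\;\le\;C\,\varepsilon^{-2r}\log\frac1\varepsilon,
\qquad r=\max\Big\{2,\frac{k}{k-1}\Big\}.
\tag{1}
$$

Here and below, constants depend only on the order and radius of the ball.

**What is proved.** There are four contributions.

1. **The lower bound** (§3, Theorem 1). One-dimensional strongly convex quadratics require $\Omega(\varepsilon^{-2r})$ samples. Over a Kullback–Leibler (KL) ball they require $\exp(\Omega(\varepsilon^{-2}))$.
2. **The matching upper bound** (§5, Theorem 2). For weakly convex losses in any dimension, $O(\varepsilon^{-2r}\log(1/\varepsilon))$ samples suffice.
3. **A polynomial-time bound** (§6, Theorem 3). An efficient algorithm uses $\tilde O(\varepsilon^{-2r-1})$ samples, which is $\tilde O(\varepsilon^{-5})$ for $\chi^2$.
4. **The mini-batch variance question** (§7, Theorem 4). Levy et al. [2] ask whether their $O(1/n)$ gradient variance bound holds when a $\chi^2$ penalty is added to a $\chi^2$ constraint. The variance can be $\Omega(n^{-1/2})$.

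## 2 One Ball, Two Multipliers

This section fixes the problem and proves two facts about the robust risk of a single random variable.

**The ball.** Fix $k>1$ and $\rho>0$, and set

$$
p=\frac{k}{k-1},\qquad r=\max\{2,p\},\qquad A=\big(1+k(k-1)\rho\big)^{1/k}>1 .
$$

The worst-case mean of a bounded random variable $U$ over the Cressie–Read ball of radius $\rho$ is

$$
R(U)=\sup\big\{\mathbb E[qU]:\ q\ge0,\ \mathbb E q=1,\ \mathbb E q^k\le A^k\big\}.
$$

The case $k=2$ is the $\chi^2$ ball. For every probability distribution, [1, Lemma 1] gives

$$
R(U)=\inf_{\eta\in\mathbb R}\ \big\{\eta+A\,\|(U-\eta)_+\|_p\big\}.
\tag{2}
$$

Put $Z=2A/(A-1)$ and $I=[2-Z,2]$. If $U\in[0,2]$, the expression in (2) exceeds $2$ outside $I$. The infimum is therefore attained in $I$, where $(U-\eta)_+\le Z$.

**The losses.** The domain $X\subseteq\mathbb R^d$ is nonempty, closed, and convex. The loss $\ell(x;s)$ lies in $[0,1]$ and has measurable subgradients $g(x;s)$ of norm at most $1$ satisfying

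$$
\ell(x';s)\ge \ell(x;s)+\langle g(x;s),x'-x\rangle-\tfrac12\|x'-x\|^2
\qquad (x,x'\in X).
\tag{3}
$$

This property is *weak convexity*. After a shift and a rescaling, the class includes every bounded Lipschitz loss with a Lipschitz gradient. For $S\sim P$, the objective is $L(x)=R(\ell(x;S))$. It takes values in $[0,1]$, and $L+\frac12\|\cdot\|^2$ is convex.

**Stationarity.** The objective can have kinks even when the loss is smooth, so the standard measure uses the Moreau envelope [4]:

$$
M(x)=\min_{x'\in X}\big\{L(x')+\|x'-x\|^2\big\}.
$$

Write $x^+$ for the minimizer. Then $\nabla M(x)=2(x-x^+)$, and this vector is a subgradient at $x^+$ of $L$ restricted to $X$. A point $x\in X$ is *$\varepsilon$-stationary* if $\|\nabla M(x)\|\le\varepsilon$. The function being minimized is $1$-strongly convex, so the *gap* satisfies

$$
\Gamma(x):=L(x)-M(x)\;\ge\;\tfrac12\|x-x^+\|^2=\tfrac18\|\nabla M(x)\|^2 .
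\tag{4}
$$

An algorithm knows $X$ and $\ell$, draws independent samples from the unknown $P$, and may evaluate their losses and subgradients anywhere. The quantity $n^\star(\varepsilon)$ refers to success probability $2/3$.

**The baseline and the scale.** For $y=(\eta,\lambda)$ with $\lambda>0$, define

$$
\psi_y(u)=\eta+\frac{A\lambda}{k}+\frac{A\,(u-\eta)_+^p}{p\,\lambda^{p-1}},
\qquad
\psi_y'(u)=A\Big(\frac{(u-\eta)_+}{\lambda}\Big)^{p-1}.
$$

This function is convex and nondecreasing. Its derivative is the weight given to an example with loss $u$. For $\alpha\in(0,1]$, let $Y$ be the grid of pairs with

$$
\eta\in\{2,2-\alpha,2-2\alpha,\dots\}\cap I,\qquad \lambda\in\{\alpha,2\alpha,\dots,\lceil Z/\alpha\rceil\alpha\}.
$$

It has $O(\alpha^{-2})$ points.

**Lemma 1 (Fixed multipliers).** *There is a constant $C_0\ge1$ such that every random variable $U\in[0,2]$ satisfies:*

*(a) $\mathbb E\psi_y(U)\ge R(U)$ for all $y\in Y$;*

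*(b) $\mathbb E\psi_y(U)\le R(U)+(1+A)\alpha$ for some $y\in Y$;*

*(c) for all $y\in Y$,*

$$
\mathbb E\,\psi_y'(U)^2\le C_0\,\alpha^{2-r}\Big(1+\frac{\mathbb E\psi_y(U)-R(U)}{\alpha}\Big).
$$

*Proof.* Let $z=(U-\eta)_+$ and $m=\mathbb E(z/\lambda)^p$. By (2), $R(U)\le\eta+A\lambda m^{1/p}$. Hence

$$
\mathbb E\psi_y(U)-R(U)\ge A\lambda\,\phi(m),\qquad \phi(m)=\frac1k+\frac mp-m^{1/p}.
\tag{5}
$$

Young's inequality gives $\phi\ge0$, which proves (a).

For (b), round a minimizer of (2) up to the grid. This raises the expression in (2) by at most $\alpha$. Then choose a grid value $\lambda\in[\|z\|_p,\|z\|_p+\alpha]$. Now $m\le1$, so $\mathbb E\psi_y(U)\le\eta+A\lambda\le R(U)+(1+A)\alpha$.

For (c), observe that

$$
(z/\lambda)^{2p-2}\le (Z/\alpha)^{r-2}\big(1+(z/\lambda)^p\big).
$$

For $p\ge2$ this follows from $z/\lambda\le Z/\alpha$, and for $p<2$ it follows from $0<2p-2<p$. Since $\phi(m)/m\to1/p$ as $m\to\infty$, we have $m\le C(1+\phi(m))$. Finally, (5) and $A\lambda\ge\alpha$ give $\phi(m)\le(\mathbb E\psi_y(U)-R(U))/\alpha$. ∎

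**Estimating the risk.** Let $\widehat R$ be the robust risk under the empirical distribution. The following rate is known [1]. The short proof gives the form used later.

**Lemma 2 (One estimate).** *Let $U\in[0,1]$ and $\zeta,\delta\in(0,1]$. With $n\ge C\zeta^{-r}\log(2/(\zeta\delta))$ samples, $|\widehat R(U)-R(U)|\le\zeta$ with probability at least $1-\delta$.*

*Proof.* Fix $\eta\in I$. Let $\mu$ and $\hat\mu$ be the true and empirical means of $((U-\eta)_+/Z)^p\in[0,1]$. The Chernoff–Hoeffding bound and the inequality $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$ show that, with probability at least $1-\delta'$,

$$
|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{\log(2/\delta')/n}.
$$

For $a,b\in[0,1]$ we have $|a^{2/p}-b^{2/p}|\le2|a-b|^{2/r}$. The true and empirical expressions in (2) therefore differ by at most $2AZ(\log(2/\delta')/n)^{1/r}$. Both are $(1+A)$-Lipschitz in $\eta$. A union bound over a grid of $O(1/\zeta)$ points in $I$ finishes the proof. ∎

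## 3 A Parabola Is Already Hard

Split the population into two parts. The adversary's spare budget is hard to measure in two situations: when it can barely afford to erase one part, and when one part is too rare to appear in the sample. The first situation gives the exponent $4$ and the second gives $2p$.

**Theorem 1 (The lower bound).** *For every sufficiently large $n$ there are a loss on $X=[-1,1]$ in the class of §2 and two distributions $P,P'$ on three points such that:*

- *each $\ell(\cdot;s)$ is a quadratic with second derivative $1/8$;*
- *the total variation distance between $P^n$ and $P'^n$ is at most $1/4$;*
- *the robust minimizers under $P$ and $P'$ are at least $c\,n^{-1/(2r)}$ apart.*

*Consequently, $n^\star(\varepsilon)=\Omega(\varepsilon^{-2r})$.*

*Proof.* The sample space is $\{*,+,-\}$. The distribution $P_w$ gives mass $w$ to $*$ and mass $(1-w)/2$ to each sign. For parameters $a,\tau\in(0,1]$ and $\iota\in\{-1,1\}$, define

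$$
\ell(x;s)=\tfrac18\Big(3+U(x;s)-ax+\tfrac12x^2\Big),\qquad U(x;*)=\iota,\quad U(x;\pm)=\pm\tau x .
$$

These losses lie in $[0,1]$ and are $3/8$-Lipschitz.

Describe a reweighted distribution by its mass $m$ on $*$ and its masses $(1-m)(1\pm t)/2$ on the signs, where $t\in[-1,1]$. It belongs to the ball exactly when

$$
m^kw^{1-k}+(1-m)^k(1-w)^{1-k}\,\omega(t)\le A^k,
\qquad \omega(t)=\frac{(1+t)^k+(1-t)^k}{2}.
\tag{6}
$$

When $w=0$, we must have $m=0$ and the first term is omitted. The function $\omega$ increases with $|t|$, and $(\omega(t)-1)/t^2$ lies between two positive constants. The objective under $P_w$ satisfies

$$
8L(x)-3=h_w(\tau x)-ax+\tfrac12x^2,\qquad
h_w(v)=\max_{(m,t)\text{ feasible}}\{\iota m+(1-m)tv\}.
$$

The function $h_w$ is even and convex, so it is smallest at $0$.

*A test for separation.* Suppose that for some $x_1\in(0,a/2]$,

$$
h_w(\tau x)-h_w(0)\ge a|x|\ \text{ for all }x,
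\qquad
h_{w'}(\tau x_1)-h_{w'}(0)\le \tfrac12ax_1 .
\tag{7}
$$

Under $P_w$ the minimizer is then $0$. Under $P_{w'}$, the quantity $8(L(x)-L(0))$ is at most $-ax_1/4$ at $x_1$ and at least $-ax$ everywhere. Its minimizer is therefore at least $x_1/4$. Two choices of parameters satisfy (7).

*An erased part.* Take $\iota=-1$, $\tau=1$, and $a=c_0n^{-1/4}$. Define $w'$ and $w$ by

$$
(1-w')^{1-k}=A^k,\qquad (1-w)^{1-k}\omega(a)=A^k .
$$

Here $w'=1-A^{-p}$ is a constant in $(0,1)$, and $|w-w'|=O(a^2)$. Hence $\mathrm{KL}(P_w\|P_{w'})=O(a^4)$. Pinsker's inequality gives the total variation bound when $c_0$ is small.

Under both distributions $(m,t)=(0,0)$ is feasible, so $h_w(0)=h_{w'}(0)=0$. Under $P_w$ the pairs $(0,\pm a)$ are feasible, so $h_w(x)\ge a|x|$. Under $P_{w'}$, (6) implies $(1-m)^k\omega(t)\le1$, and hence $m\ge c_1t^2$ for a constant $c_1>0$. Therefore

$$
h_{w'}(x)\le\max_t\{|tx|-c_1t^2\}\le \frac{x^2}{4c_1} .
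$$

Condition (7) holds with $x_1=\min\{2c_1,\frac12\}\,a$. The separation is of order $n^{-1/4}$.

*An unseen part.* Take $\iota=1$, $w=0$, and $w'=1/(4n)$. The total variation distance is at most $nw'=1/4$. Fix $t_0\in(0,1]$ with $\omega(t_0)\le A^k$. Then $h_0(0)=0$ and $h_0(v)\ge t_0|v|$.

For $P_{w'}$, put $\theta=(w')^{1/p}$ and write $m=\theta u$. The first term of (6) equals $u^k$, so $u\le A$. Uniformly over this range, (6) reads

$$
u^k+(1+o(1))\,\omega(t)\le A^k\qquad(n\to\infty).
$$

Choose positive constants $u_1,u_2$ with $A^k-\omega(t_0/2)<u_2^k<u_1^k<A^k-1$. For large $n$, the pair $(\theta u_1,0)$ is feasible, so $h_{w'}(0)\ge\theta u_1$. Also, every feasible pair with $|t|\ge t_0/2$ has $m\le\theta u_2$.

Let $0\le v\le(u_1-u_2)\theta$. A feasible pair with $|t|\ge t_0/2$ has value at most $\theta u_2+v\le h_{w'}(0)$. Any other feasible pair has value at most $h_{w'}(0)+t_0v/2$. Thus (7) holds with

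$$
\tau=\sqrt\theta,\qquad a=t_0\sqrt\theta,\qquad x_1=\min\{u_1-u_2,\,t_0/2\}\sqrt\theta .
$$

The separation is of order $n^{-1/(2p)}$. The better of the two constructions gives $n^{-1/(2r)}$.

*From separation to stationarity.* The objective is $\frac18$-strongly convex. Let $x^\star$ be its minimizer. Since $\nabla M(x)$ is a subgradient at $x^+$, we have $|x^+-x^\star|\le8|\nabla M(x)|$. Every $\varepsilon$-stationary point is therefore within $9\varepsilon$ of $x^\star$. If the separation exceeds $18\varepsilon$, no point is $\varepsilon$-stationary for both distributions. Success with probability $2/3$ on both would then require total variation at least $1/3$. ∎

For the ordinary average loss, strong convexity improves the excess risk from $n^{-1/2}$ to $n^{-1}$. Over a divergence ball, the general rate $n^{-1/r}$ of [1] persists.

**Corollary 1 (No fast rate).** *Every estimator has expected excess robust risk $\Omega(n^{-1/r})$ on one of the two strongly convex problems of Theorem 1.*

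*Proof.* Under one of the distributions, the estimate misses the minimizer by at least half the separation with probability at least $3/8$. Apply strong convexity. ∎

**Corollary 2 (The KL ball).** *If the constraint $\mathbb Eq^k\le A^k$ is replaced by $\mathbb E[q\log q]\le\rho$, then $n^\star(\varepsilon)\ge\exp(c/\varepsilon^2)$ for small $\varepsilon$.*

*Proof.* Constraint (6) becomes $\mathrm{kl}(m\|w)+(1-m)\omega_0(t)\le\rho$, where $\omega_0(t)=\mathrm{kl}(\frac{1+t}2\|\frac12)$. Use the unseen part with $\theta=1/\log(1/w')$ and $m=\theta u$. Feasibility forces $u\le\rho+\log2$, and on that range the constraint reads $u+\omega_0(t)+o(1)\le\rho$. Choose $t_0$ with $\omega_0(t_0)\le\rho$, and choose $\rho-\omega_0(t_0/2)<u_2<u_1<\rho$. The same argument gives a separation of order $\sqrt\theta\asymp(\log n)^{-1/2}$. ∎

> **Where the difficulty comes from.** A small error in the budget moves the minimizer by the square root of that error. For smooth losses, variance reduction finds a stationary point of the average loss with $O(\varepsilon^{-3})$ samples [5]. Theorem 1 rules this out for every Cressie–Read ball.

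## 4 A Correct Guess Makes a Step Cheap

By (4), it suffices to find a point with gap $O(\alpha)$, where $\alpha\asymp\varepsilon^2$. Descent may take $1/\alpha$ steps, and the target is about $\alpha^{-r}$ samples in total. Each step can therefore use about $\alpha^{1-r}$ samples. That is too few to estimate $L$ to accuracy $\alpha$, but enough to descend when the multipliers are supplied.

**One step.** Fix $x\in X$ and $y\in Y$. On $K=\{x'\in X:\|x'-x\|\le1\}$, define

$$
\tilde\ell(x';s)=\ell(x';s)+\|x'-x\|^2,\qquad \tilde g(x';s)=g(x';s)+2(x'-x).
$$

By (3), $\tilde\ell$ is convex with subgradient $\tilde g$. Also $\tilde\ell\in[0,2]$ and $\|\tilde g\|\le3$. Set

$$
\gamma=\frac{\alpha^{r-1}}{9C_0},\qquad N=\lceil16/\gamma\rceil=O(\alpha^{1-r}).
$$

Given a batch $S_1,\dots,S_N$, start at $x_1=x$ and iterate

$$
x_{i+1}=\Pi_K\Big(x_i-\gamma\,\psi_y'\big(\tilde\ell(x_i;S_i)\big)\,\tilde g(x_i;S_i)\Big).
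$$

The *step from $x$ with guess $y$* returns $\bar x=\frac1N\sum_{i\le N}x_i$.

**Lemma 3 (Some guess descends).** *If $\Gamma(x)\ge40A\alpha$, there is a guess $y\in Y$, not depending on the batch, for which $L(\bar x)\le L(x)-\Gamma(x)/2$ with probability at least $1/2$.*

*Proof.* Since $\|x^+-x\|^2\le L(x)-L(x^+)\le1$, the point $x^+$ lies in $K$. Choose $y$ by Lemma 1(b) for $U=\tilde\ell(x^+;S)$. The function $H(x')=\mathbb E\psi_y(\tilde\ell(x';S))$ is convex, and the update uses an unbiased subgradient of it. For all $x'\in K$,

$$
H(x')\ge R(\tilde\ell(x';S))=L(x')+\|x'-x\|^2\ge M(x),
\tag{8}
$$

while $H(x^+)\le M(x)+(1+A)\alpha$.

By Lemma 1(c) and (8), the conditional second moment of the stochastic subgradient at $x_i$ is at most

$$
9C_0\alpha^{2-r}\Big(1+\frac{H(x_i)-M(x)}{\alpha}\Big)=\frac{\alpha+H(x_i)-M(x)}{\gamma}.
$$

Let $E=\frac1N\sum_i\mathbb EH(x_i)-M(x)$. Expanding $\|x_{i+1}-x^+\|^2$ and summing over $i$ gives

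$$
E\le(1+A)\alpha+\frac{\|x-x^+\|^2}{2\gamma N}+\frac{\alpha+E}{2}.
$$

By (4), the middle term is at most $\Gamma(x)/16$. Hence $E\le5A\alpha+\Gamma(x)/8\le\Gamma(x)/4$.

The variable $H(\bar x)-M(x)$ is nonnegative, and its mean is at most $E$ by convexity. Markov's inequality bounds it by $\Gamma(x)/2$ with probability at least $1/2$. On that event, $L(\bar x)\le H(\bar x)\le L(x)-\Gamma(x)/2$. ∎

## 5 Bisection Finds the Right Guesses

Trying every guess at every step produces a tree, and all nodes at one depth can share their samples. The tree has exponentially many nodes, so a uniform estimate of their risks to accuracy $\alpha$ would lose the saving. The algorithm instead looks for a node below which the risk falls slowly. Over a long stretch there are many descendants, but coarse estimates suffice. Over a short stretch fine estimates are needed, but there are few descendants.

**The tree.** Let $D$ be the least power of two with $D\ge320A/\varepsilon^2$. Set $\alpha=1/D$ and $T=\lceil\log_2(2D/\delta)\rceil$. Draw independent blocks $\mathcal B_1,\dots,\mathcal B_D$, each containing $T$ batches of $N$ samples.

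The root is any fixed point of $X$. A node at depth $t<D$ has $b=|Y|\,T$ children. They are the steps from that node, one for each guess in $Y$ and each batch in $\mathcal B_{t+1}$.

**The search.** Put $\Delta_D=1$. For $j=D/2,D/4,\dots,1$, define

$$
\zeta_j=\alpha j^{3/4},\qquad \Delta_j=\tfrac12\Delta_{2j}+2\zeta_j .
$$

Start with $v$ at the root, and perform one round for each $j$ in that order:

1. Draw a fresh validation set, large enough that its empirical robust risk $\widehat L$ is $\zeta_j$-accurate at $v$ and at all nodes $j$ levels below $v$. Its size is fixed in the proof.
2. Let $v'$ minimize $\widehat L$ among the nodes $j$ levels below $v$, breaking ties in a fixed order.
3. If $\widehat L(v)-\widehat L(v')\le\Delta_{2j}/2$, stay at $v$. Otherwise move to $v'$.

Return the final node.

**Theorem 2 (The upper bound).** *For $\varepsilon,\delta\in(0,1)$, the search uses $O\big(\varepsilon^{-2r}\log(2/(\varepsilon\delta))\big)$ samples. With probability at least $1-\delta$, it returns an $\varepsilon$-stationary point.*

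*Proof.* Write $\Lambda=\log(2/(\alpha\delta))$, so that $T$ and $\log b$ are $O(\Lambda)$.

*The sample count.* The tree uses $DTN=O(\alpha^{-r}\Lambda)$ samples. In round $j$, condition on the tree and the earlier validation sets. The $b^j+1$ points to be evaluated are then fixed. By Lemma 2 and a union bound, a validation set of deterministic size

$$
O\big(\zeta_j^{-r}\,j\Lambda\big)=O\big(\alpha^{-r}j^{1-3r/4}\Lambda\big)=O\big(\alpha^{-r}j^{-1/2}\Lambda\big)
$$

gives the required accuracy except with probability $\delta/(2D)$. The sizes sum to $O(\alpha^{-r}\Lambda)$. All rounds are accurate with probability at least $1-\delta/2$.

*The invariant.* Suppose all rounds are accurate. We show that after round $j$ the current node $v$ has depth at most $D-j$, and

$$
L(v)-L(u)\le\Delta_j\quad\text{for every node }u\text{ exactly }j\text{ levels below }v.
\tag{9}
$$

The root satisfies this with $j=D$, since $L\in[0,1]$. Suppose it holds for $2j$. If the search stays, every $u$ that is $j$ levels below $v$ satisfies

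$$
L(v)-L(u)\le\widehat L(v)-\widehat L(v')+2\zeta_j\le\Delta_j .
$$

If the search moves, then $L(v')\le L(v)-\Delta_{2j}/2+2\zeta_j$. Any $u$ that is $j$ levels below $v'$ is $2j$ levels below $v$, so $L(u)\ge L(v)-\Delta_{2j}$. Subtracting gives (9) for $v'$. In either case the new depth is at most $D-j$.

The recursion reads $\Delta_j/j=\Delta_{2j}/(2j)+2\alpha j^{-1/4}$. Therefore

$$
\Delta_1\le\alpha\Big(1+\frac{2}{1-2^{-1/4}}\Big)<14\alpha .
$$

No child of the returned node lowers the risk by more than $14\alpha$.

*The selection.* Call a node *stuck* if its gap is at least $40A\alpha$ but no child lowers the risk by at least $20\alpha$. By Lemma 3, a node at depth $t$ that is chosen independently of $\mathcal B_{t+1}$ is stuck with probability at most $2^{-T}$. The returned node need not be independent in this way, because the search looks at deeper levels before deciding to stay.

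To handle this, fix $t\in\{0,\dots,D-1\}$. Consider a *forced* run, which moves in round $j$ exactly when $j$ occurs in the binary expansion of $t$. It ends at a node $v_t$ of depth $t$. A forced stay uses no data. A forced move uses only a validation set and nodes of depth at most $t$. Hence $v_t$ is a function of the validation sets and $\mathcal B_1,\dots,\mathcal B_t$, and it is independent of $\mathcal B_{t+1}$.

With probability at least $1-D2^{-T}\ge1-\delta/2$, none of $v_0,\dots,v_{D-1}$ is stuck. The actual run coincides with one of the forced runs.

Thus, with probability at least $1-\delta$, the returned node is not stuck and has no child that improves by $20\alpha$. Its gap is then below $40A\alpha$, and (4) gives $\|\nabla M\|^2\le320A\alpha\le\varepsilon^2$. ∎

Theorems 1 and 2 together prove (1).

> **Why the cost does not add up over time.** Looking $j$ steps ahead multiplies the logarithm of the number of candidates by $j$. It also permits an error almost $j$ times larger, which saves a factor of almost $j^r$. The whole validation therefore costs about as much as its last round.

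## 6 A Polynomial-Time Search

The search above examines $\exp(\tilde O(\varepsilon^{-2}))$ nodes. A greedy walk down the same tree examines only polynomially many. It can reuse one validation set through the following result.

**The stable median** (Feldman and Steinke [6]). Let $\mathcal T\subset\mathbb R$ be finite. There is a polynomial-time mechanism that holds $m\sqrt Q\,\mathrm{polylog}(Q|\mathcal T|/\delta)$ samples from $P$ and answers $Q$ adaptively chosen estimators, each mapping $m$ samples into $\mathcal T$. With probability at least $1-\delta$, every answer lies in the interquartile interval of that estimator's distribution on $m$ fresh samples.

**Theorem 3 (Polynomial time).** *An $\varepsilon$-stationary point can be found with probability at least $1-\delta$ from $\varepsilon^{-2r-1}\,\mathrm{polylog}(2/(\varepsilon\delta))$ samples. The number of loss evaluations, subgradient evaluations, vector operations, and projections is polynomial in $1/\varepsilon$ and $\log(1/\delta)$.*

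*Proof.* Use the tree of §5, building children only when needed. Let $J=\lceil\log_2b\rceil$ and $\zeta=\alpha/(2J)$. For a set $\mathcal U$ of at most $b$ points, consider the estimator $\min_{u\in\mathcal U}\widehat L(u)$, rounded to a grid of $O(1/\zeta)$ values. By Lemma 2, with $m=\tilde O(\alpha^{-r})$ it lies within $\zeta$ of $\min_{\mathcal U}L$ with probability at least $0.9$. Every point of its interquartile interval is then $\zeta$-accurate. Run the stable median with failure probability $\delta/2$, on samples independent of the blocks, and suppose it succeeds.

At the current node $v$, split the children in half, query both halves, and keep the half with the smaller answer. Each such choice raises the true minimum by at most $2\zeta$. After at most $J$ choices one child $v'$ remains, and its risk is within $\alpha$ of the best child's.

Now query $\{v\}$ and $\{v'\}$. Move to $v'$ if the reported decrease exceeds $2\alpha$, and otherwise return $v$. Each move lowers $L$ by more than $\alpha$, so the walk stops before depth $D$. When it stops, no child improves by more than $4\alpha$.

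The node visited at depth $t$ is independent of $\mathcal B_{t+1}$. With probability at least $1-\delta/2$, no visited node is stuck. The returned node then has gap below $40A\alpha$, and (4) applies.

There are $Q=O(DJ)$ queries. The mechanism uses $\tilde O(\alpha^{-r-1/2})$ samples, and the blocks use $\tilde O(\alpha^{-r})$. At most $Db$ nodes are built. ∎

## 7 A Penalty Does Not Restore the Mini-Batch Variance

The erased part of §3 also affects the common practice of solving the adversary's problem on each mini-batch. For a batch with losses $\ell_1,\dots,\ell_n$, consider a $\chi^2$ constraint of radius $\rho$ together with a $\chi^2$ penalty $\nu>0$. The weights solve

$$
\max_{q\ge0}\ \frac1n\sum_i\Big(q_i\ell_i-\frac\nu2(q_i-1)^2\Big)
\quad\text{subject to}\quad \frac1n\sum_iq_i=1,\quad \frac1n\sum_iq_i^2\le1+2\rho ,
\tag{10}
$$

and the batch gradient is $\hat g=\frac1n\sum_iq_i\nabla\ell_i$.

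Without the second constraint, Levy et al. [2, Proposition 2] prove $\operatorname{Var}(\hat g)=O(G^2(1+B/\nu)/n)$ at every $x$, for $G$-Lipschitz losses in $[0,B]$. They leave open whether the bound holds when the penalty and the constraint are both present. It fails even in its dependence on $n$.

**Theorem 4 (The mini-batch variance).** *Fix $\rho>0$ and $0<\nu<\pi$, where $\pi=1/(1+2\rho)$. There are an affine loss on $[-1,1]$ with $G=1$ and $B=2$, and a three-point distribution, such that at $x=n^{-1/4}$,*

$$
\operatorname{Var}(\hat g)\ge c(\rho,\nu)\,n^{-1/2}\qquad\text{for all large }n,
$$

*where $c(\rho,\nu)>0$.*

*Proof.* Let $\ell(x;*)=0$ and $\ell(x;\pm)=1\pm x$, and give each sign probability $\pi/2$. Write $\xi_i\in\{0,\pm1\}$ for the derivative of the $i$th loss. Let $\hat\pi$ be the fraction of signs in the batch, and let $\bar\xi$ be their mean. Both $\hat\pi-\pi$ and $\bar\xi$ are $O_P(n^{-1/2})$, which is $o_P(x)$.

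Problem (10) is strictly concave. By the Karush–Kuhn–Tucker conditions, a feasible $q$ is its solution if $q_i=(\ell_i-\eta)_+/\lambda$ for some $\eta$ and some $\lambda\ge\nu$, with the second constraint tight when $\lambda>\nu$. The statements below hold outside an event of vanishing probability.

*Too few signs: $\hat\pi\le\pi$.* Let $\bar\ell=\hat\pi(1+x\bar\xi)$ be the batch mean and $\hat\sigma$ the batch standard deviation. Set

$$
\lambda=\frac{\hat\sigma}{\sqrt{1/\pi-1}},\qquad q_i=1+\frac{\ell_i-\bar\ell}{\lambda}.
$$

The variance between the two parts gives $\hat\sigma^2\ge\bar\ell^2(1/\hat\pi-1)$. Hence $\lambda\ge\bar\ell$ and $q\ge0$. The weights have mean $1$ and second moment $1/\pi$, and $\lambda\to\pi>\nu$ in probability. They therefore solve (10), and

$$
\hat g=\hat\pi\bar\xi\Big(1+\frac{1-\bar\ell}{\lambda}\Big)+\frac{\hat\pi x}{\lambda}=x\,\big(1+o_P(1)\big).
$$

*Enough signs: $\hat\pi\ge\pi+2\pi^3/(\nu^2\sqrt n)$.* Set $q_i=0$ on $*$ and $q_i=1/\hat\pi+x(\xi_i-\bar\xi)/\nu$ on the signs. These weights equal $(\ell_i-\eta)_+/\nu$ with $\eta=1+x\bar\xi-\nu/\hat\pi$, which tends to $1-\nu/\pi\in(0,1)$. Their mean is $1$, and their second moment is

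$$
\frac1{\hat\pi}+\frac{\hat\pi x^2(1-\bar\xi^2)}{\nu^2}
\le\frac1\pi-\frac{\pi/\nu^2+o_P(1)}{\sqrt n}<\frac1\pi .
$$

They therefore solve (10), and

$$
\hat g=\bar\xi+\frac{\hat\pi x(1-\bar\xi^2)}{\nu}=x\,\Big(\frac\pi\nu+o_P(1)\Big).
$$

By the central limit theorem, each case has a positive limiting probability. The ratio $\hat g/x$ is near $1$ in the first case and near $\pi/\nu>1$ in the second. Hence $\operatorname{Var}(\hat g)\ge c\,x^2=c\,n^{-1/2}$. ∎

## 8 Related Work

**Nonconvex robust optimization.** Jin et al. [7] analyze penalized DRO, where the scale multiplier is fixed in advance. Qi et al. [8] treat the KL constraint with a positive floor on that multiplier, and Corollary 2 shows that a polynomial guarantee needs some such restriction. The closest upper bound is that of Zhang et al. [3]. It assumes smooth losses, measures stationarity on a dual surrogate, and counts computation as well as samples. The bounds here count samples and concern the robust risk itself. Min-max methods [9] applied to DRO keep a weight for each training example and address the empirical objective. Uniform convergence of subgradients [10] reaches the population objective, but in general at a cost that grows with the dimension.

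**Convex losses and value estimation.** Duchi and Namkoong [1] establish the excess-risk rate $n^{-1/r}$, up to logarithms, in fixed dimension. They also prove asymptotic normality of the minimizer under regularity conditions. Theorem 1 shows that this $\sqrt n$ behavior is not uniform, even over quadratics. Two-point and rare-event lower bounds for DRO appear in their work, and Li [11] studies value estimation for general divergences. The new step in §3 is to turn uncertainty about the budget into a square-root displacement of a strongly convex minimizer. Levy et al. [2] give dimension-free convex algorithms and show that the batch variance need not decay under a pure $\chi^2$ constraint.

**Sources of the techniques.** The multipliers in Lemma 1 come from standard duality. Levy et al. [2] search over ranges of the scale multiplier, and Jia, Lan, and Zhang [12] use a related lifting for convex $L_p$ risk. Lemma 3 combines the proximally guided method of Davis and Grimmer [13] with a self-bounding noise argument of the kind used by Srebro, Sridharan, and Tewari [14]. The union bound over forced runs is a description-length argument from adaptive data analysis [15]. Bisection with function values has been used to trap stationary points in low dimension [16]. Here it is applied to the depth of a tree of stochastic descent paths.

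## 9 Discussion

The results bear on three common choices in robust learning.

- **Assumptions on the loss.** Smoothness, strong convexity, and low dimension leave the worst-case exponent unchanged. Faster rates require assumptions that exclude the two constructions of §3.
- **The order of the divergence.** Every order $k\ge2$ has exponent $4$. Below $2$ the exponent is $2k/(k-1)$, and at the KL endpoint the cost is exponential.
- **Constraints and penalties.** Adding a small penalty to a constraint leaves the budget able to bind on some batches and not on others. That alone raises the worst-case batch variance to at least order $n^{-1/2}$.

**Limitations.** The two sides of (1) differ by a logarithm, and the dependence on $k$ and $\rho$ is not optimized. The sample-optimal algorithm takes exponential time. For polynomial-time algorithms, the best exponent lies between $2r$ and $2r+1$ and is not determined here. Neither is the optimal number of gradient evaluations. For the KL ball and for the batch variance, only lower bounds are proved.

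## 10 Conclusion

Finding an $\varepsilon$-stationary point of a weakly convex robust risk over a Cressie–Read ball takes $\varepsilon^{-2\max\{2,\,k/(k-1)\}}$ samples, up to one logarithm, in any dimension. A single parabola already requires that many, because its minimizer depends on a budget that must be measured very finely. A nonconvex problem requires essentially no more, because the multipliers can be guessed during descent and the fine measurements left to the end.
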